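# Optimal scaling of the random walk Metropolis: an error bound of optimal order for the 0.234 acceptance rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sherlock (2013) gave conditions on two derivatives of the log-target under which the limiting optimal acceptance rate of the random walk Metropolis is 0.234. We replace them by one number $\eta$, which is defined for every probability density on $\mathbb R^d$ and tends to zero under his conditions. Consider a stationary chain with a spherically symmetric proposal whose length has relative mean-square error $\gamma$, and put $\varepsilon=\eta+\gamma+1/d$. We prove that, at each fixed normalised scale, the classical formulae for the acceptance rate and the Euclidean expected squared jump distance hold with error $O(\varepsilon)$, uniformly over all targets. For small $\varepsilon$, the optimal acceptance rate is within $O(\varepsilon)$ of $0.2338\ldots$, and this order cannot be improved. The optimum is over normalised scales up to a multiple of $\varepsilon^{-1/2}$, or over all scales if the target is log-concave. For twice differentiable targets, under uniform integrability and slow variation conditions, we find the leading correction to 0.234 exactly.

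*Keywords:* Random walk Metropolis; optimal scaling; optimal acceptance rate; rate of convergence; Hellinger affinity

2020 Mathematics Subject Classification: Primary 60J22; Secondary 65C05

## 1. Introduction

The random walk Metropolis algorithm (RWM) samples from a density $\pi$ on $\mathbb R^d$ as follows. At position $x$ it draws a jump $Y=\lambda U$, where $U$ has a fixed symmetric distribution. It moves to $x+Y$ with probability
$$\alpha(x,Y)=1\wedge\frac{\pi(x+Y)}{\pi(x)},$$
and otherwise stays at $x$. A small $\lambda$ wastes iterations on short moves, and a large one wastes them on rejections.

The usual advice is to adjust $\lambda$ until about 23.4% of proposals are accepted. It rests on theorems in which $d\to\infty$, the scale $\lambda$ is a suitable multiple of a fixed number $\mu$, and the acceptance rate and normalised expected squared jump distance (ESJD) tend to
$$2\Phi(-\mu/2)\qquad\text{and}\qquad 2\mu^2\Phi(-\mu/2).\tag{1}$$
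Here $\Phi$ is the standard normal distribution function. The second expression is largest at $\mu_*\approx2.381$, where the first equals $\alpha_*\approx0.2338$.

Sherlock [14, Theorem 1] derived (1) from general coordinate-free criteria. A limit theorem, however, does not say how far a particular target is from the limit. We bound that distance for every density in every dimension. Sherlock's theorem follows on letting $d\to\infty$.

### 1.1. Existing results

The limits (1) were established for independent and identically distributed (i.i.d.) components in [12]. Extensions cover Gibbs distributions [4], unequally scaled components [2], and unimodal elliptical targets [15]. The criteria of [14] ask that the gradient norm and the Laplacian of $\log\pi$ both concentrate, that the Hessian change little over a jump, and that neither the Hessian nor the matrix defining the ESJD have a dominant eigenvalue.

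Since then, Durmus et al. [6] have treated product targets that are differentiable only in $L^p$ mean. Yang, Roberts and Rosenthal [19] have treated dependent targets under conditions on the dependence structure and on three derivatives. Dobson, Sanz-Serna and Zygalakis [5] obtain the limits for many algorithms on product targets from a symmetry of the acceptance ratio. The rule can fail for discontinuous or rough targets [10, 18]. All of these are statements about limits.

In finite dimensions there are exact formulae for unimodal elliptical targets [15], and numerical optima for Gaussian targets [7, 13]. For smooth strongly log-concave targets, Andrieu et al. [1] prove nonasymptotic bounds which identify the right order for $\lambda$, but not the optimal acceptance rate. We know of no published error bound for the 0.234 rule that covers arbitrary targets, nor of a general formula for its first correction.

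### 1.2. Outline

Section 2 fixes notation and defines $\eta$. Section 3 states the results, and Section 4 applies them and shows that the order of the error is optimal. Section 5 discusses their scope. The general results are proved in Appendix A.

## 2. Notation

### 2.1. Targets and proposals

Throughout, $X\sim\pi$, the vector $Z$ is standard Gaussian, and $U$ is spherically symmetric with $0<k_u^2:=\mathbb E\|U\|^2<\infty$. The three are independent. Put
$$\rho:=\|U\|^2/k_u^2,\qquad \gamma:=\mathbb E(\rho^{1/2}-1)^2 .$$
The shell condition on the proposal in [14] is equivalent to $\gamma\to0$. For Gaussian proposals, $\gamma\le\operatorname{var}\rho=2/d$.

The acceptance rate is $\mathbb E\,\alpha(X,Y)$. Given a symmetric positive definite matrix $T$, with trace $\tilde T$ and largest eigenvalue $\tau_{\max}$, the generalised ESJD is $\mathbb E[Y^\top TY\,\alpha(X,Y)]$. The Euclidean ESJD is the case in which $T$ is the identity.

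The letters $C$ and $c$ denote positive universal constants, which may change from line to line. Dependence of other quantities on $d$ is usually suppressed.

### 2.2. The shell defect

Consider the mean Hellinger affinity between $\pi$ and a Gaussian translate of it,
$$B(\lambda):=\mathbb E\left[\left(\frac{\pi(X+\lambda Z)}{\pi(X)}\right)^{1/2}\right].$$
Let $\xi$ have density $|\widehat{\pi^{1/2}}|^2$, where the hat denotes the unitary Fourier transform. Plancherel's theorem gives $B(\lambda)=\mathbb E\exp(-\lambda^2\|\xi\|^2/2)$, so there is a unique $\lambda_0$ with $B(\lambda_0)=1/2$. Define
$$\eta:=B(2^{1/2}\lambda_0)-\tfrac14=\operatorname{var}\big[e^{-\lambda_0^2\|\xi\|^2/2}\big],\qquad k_0:=\frac{(8\log2)^{1/2}}{\lambda_0}.\tag{2}$$
We call $\eta$ the *shell defect*, since it is small when $\xi$ lies near a sphere. It is unchanged by translations, rotations and dilations of the target. Finally, put
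$$\varepsilon:=\eta+\gamma+1/d .$$

### 2.3. Derivatives of the target

Our first theorem involves no derivatives. When $\pi$ is positive and $C^2$, we follow [14] in writing $M=\nabla\log\pi$, $H=-\nabla^2\log\pi$ for the negative Hessian, $\tilde M=\|M\|$ and $\tilde H=\operatorname{tr}H$. If $I:=\mathbb E\tilde M(X)^2$ is finite, put
$$G:=\frac{\tilde M^2}{I}-1,\qquad D:=\frac{2\tilde H-\tilde M^2}{I}-1,\qquad \sigma^2:=\mathbb E\,G(X)^2,\qquad\delta^2:=\mathbb E\,D(X)^2 .\tag{3}$$
The Frobenius norm of a matrix or tensor is $\|\cdot\|_F$.

## 3. Theoretical results

### 3.1. Results for arbitrary targets

The following proposition is the usual way to bound $\eta$.

**Proposition 1.** *For every density and every $k>0$,*
$$c\,\mathbb E\big[1\wedge(4\|\xi\|^2/k_0^2-1)^2\big]\le\eta\le4\,\mathbb E\big[1\wedge(4\|\xi\|^2/k^2-1)^2\big].\tag{4}$$
*If $\pi$ is positive and $C^2$, and $2\tilde H-\tilde M^2\in L^2(\pi)$, then $I=\mathbb E\tilde H(X)<\infty$ and $\eta\le4\delta^2$.*

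**Theorem 1.** *Let $\pi$ be any probability density on $\mathbb R^d$. There is a number $k>0$, depending only on $\pi$ and satisfying $|k/k_0-1|\le C\eta^{1/2}$, with the following property. For any $U$ and $T$ as in Section 2.1 and any $\mu>0$, the scale*
$$\lambda=\mu\,\frac{d^{1/2}}{k_u\,k}$$
*gives*
$$\big|\mathbb E\,\alpha(X,Y)-2\Phi(-\mu/2)\big|\le C(1+\mu^{-2})\,\varepsilon,\tag{5}$$
$$\left|\frac{k^2}{\tilde T}\,\mathbb E[Y^\top TY\alpha(X,Y)]-2\mu^2\Phi(-\mu/2)\right|\le C(1+\mu^2)\left(\varepsilon+\min\Big\{\frac{\tau_{\max}}{\tilde T},\eta^{3/8}\Big\}\right).\tag{6}$$
*For Gaussian proposals, $\varepsilon$ may be replaced by $\eta$ in (5).*

The difficulty lies in obtaining the first power of $\eta$. Even for smooth targets, $\sigma^2$ can be as large as a multiple of $\eta^{1/2}$, and (5) is false if $k$ is replaced by the customary $I^{1/2}$ (Section 4.4). Moreover, our smooth approximation to a general target is accurate only to $O(\eta^{1/2})$ in total variation. The proof shows that, up to $O(\eta)$, the first effect merely changes the scale and the second leaves the acceptance rate unchanged.

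**Corollary 1.** *There are universal constants $c_0,\varepsilon_0>0$ such that the following holds when $\varepsilon\le\varepsilon_0$. Let $\hat\mu$ maximise the Euclidean ESJD over $0<\mu^2\le c_0/\varepsilon$, and let $\hat\alpha$ be the corresponding acceptance rate. Then*
$$|\hat\mu-\mu_*|+|\hat\alpha-\alpha_*|\le C\varepsilon .$$
*Every scale with acceptance rate $\alpha_*$ attains at least a fraction $1-C\varepsilon^2$ of this maximum. If $\pi$ is log-concave, then $\hat\mu$ maximises the Euclidean ESJD over all $\mu>0$.*

**Remark 1.** Some upper limit on $\mu$ is needed in general. A mixture component of tiny mass, if it is diffuse enough, produces an arbitrarily large ESJD at a scale where almost every proposal is rejected.

For comparison, the target conditions of [14, Theorem 1] are as follows. The function $\log\pi$ is $C^2$, and there are positive numbers $M_d,H_d$ such that, in probability,

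- (S1) $\tilde M(X)/M_d\to1$ and $\tilde H(X)/H_d\to1$;
- (S2) $\sup_{0\le s\le1}\big|Z^\top\{H(X+s\mu M_dZ/H_d)-H(X)\}Z\big|/H_d\to0$ for each $\mu>0$;
- (S3) $\|H(X)\|_{\rm op}/\tilde H(X)\to0$.

That theorem also assumes $\gamma\to0$ and $\tau_{\max}/\tilde T\to0$.

**Corollary 2.** *If $\eta\to0$ and $\gamma\to0$ as $d\to\infty$, then the limits (1) hold, with the normalisations of Theorem 1, for every sequence of matrices $T$. Conditions (S1)–(S3) imply that $\eta\to0$ and $kM_d/H_d\to1$. Thus Theorem 1 contains [14, Theorem 1], and the condition on $T$ there is unnecessary.*

### 3.2. The first correction, under stronger assumptions

Now consider a sequence of positive $C^2$ targets with $I<\infty$, and numbers $\theta_d\to0$ with $\theta_d\ge1/d$. In most applications $\theta_d=1/d$. Let $X'$ be the state reached from $X$ by one RWM step with proposed jump $I^{-1/2}Z$.

**Condition 1.** (*Fluctuations of the target.*) For $F=G$ and $F=D$, the variables $F(X)^2/\theta_d$ are uniformly integrable, and $\{F(X')-F(X)\}/\theta_d^{1/2}\to0$ in probability.

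**Condition 2.** (*Fluctuations of the proposal.*) The variables $(\rho-1)^2/\theta_d$ are uniformly integrable.

**Theorem 2.** *Assume Conditions 1 and 2, and put $v=\operatorname{var}\rho$. The optimal acceptance rate of Corollary 1 satisfies*
$$\hat\alpha=\alpha_*\left\{1+v-c_*\Big(\delta^2+v-\frac2d\Big)\right\}+o(\theta_d),\qquad c_*:=\frac{\mu_*^2}{24-2\mu_*^2}\approx0.448 .\tag{7}$$
*Gaussian proposals satisfy Condition 2, and for them $\hat\alpha=\alpha_*(1+2/d-c_*\delta^2)+o(\theta_d)$.*

The target enters the correction only through $\delta^2$. The variance $\sigma^2$ does not appear.

## 4. Examples

We shall use the inequality
$$\mathbb E M_i^4\le9\,\mathbb EH_{ii}^2,\tag{8}$$
valid for positive $C^2$ densities (compare [9]). To prove it, let $\bar M_i$ be $M_i$ truncated at $\pm K$. Integration by parts with a cutoff in $x_i$ gives $\mathbb E\bar M_i^4\le\mathbb E[M_i\bar M_i^3]\le3\mathbb E[\bar M_i^2|H_{ii}|]$. Apply the Cauchy–Schwarz inequality and let $K\to\infty$.

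### 4.1. Markov processes

As in [14, Section 4], let $\pi$ be the law of consecutive elements of a fixed stationary $p$th-order Markov process, possibly multivariate. Assume that the transition density and the stationary density of $p$ consecutive elements are positive and $C^2$, and that the second derivatives of their logarithms are square integrable. We do not need the Lipschitz condition of [14].

Apart from boundedly many end terms, $\tilde M^2$ and $\tilde H$ are sums of translates of fixed functions of $2p+1$ consecutive elements. These functions are square integrable by (8), and $I/d$ has a positive limit. If the process is ergodic, the mean ergodic theorem gives $\delta\to0$, so Corollary 2 applies.

Suppose further that the maximal correlation between past and future decays geometrically with their separation. Then $d\delta^2$ converges, and Condition 1 holds with $\theta_d=1/d$.

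To see the latter, note that $d^{1/2}G$ and $d^{1/2}D$ are, up to $o(1)$ in $L^2$, of the form $d^{-1/2}\sum_ih_i$, where the $h_i$ are translates of a centred function $h$. The $L^2$ norm of such a sum is at most a fixed multiple of that of $h$. Since $X$ and $X'$ both have law $\pi$, we may therefore assume that $h$ is a constant plus a smooth function of compact support.

For $i\le j\le l\le n$, the moment $\mathbb E[h_ih_jh_lh_n]$ then decays geometrically in $\max(j-i,n-l)$. The normalised sum thus has bounded fourth moments, which gives uniform integrability. Its gradient is bounded and its Hessian has operator norm $O(d^{-1/2})$, so it changes by $O_P(d^{-1/2})$ under the jump $I^{-1/2}Z$.

For i.i.d. components with log-density $g$,
$$d\delta^2=\operatorname{var}(2g''+g'^2)/(\mathbb Eg'^2)^2 .$$
This equals $2$ for Gaussian components and $16/5$ for logistic components. With Gaussian proposals, $d(\hat\alpha-\alpha_*)$ therefore converges, to about $0.258$ and $0.133$ respectively.

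### 4.2. Log-concave targets

Let $\pi$ be positive and $C^2$, with $H$ positive definite and $\mathbb E\|H\|_F^2<\infty$. By (8), the Laplacian of $\pi^{1/2}$ is square integrable. By Plancherel's theorem it has the same $L^2$ norm as the Hessian of $\pi^{1/2}$, that is,
$$\mathbb E(2\tilde H-\tilde M^2)^2=\mathbb E\big[\tilde M^4-4M^\top HM+4\|H\|_F^2\big].$$
The Brascamp–Lieb inequality [3] states that $\operatorname{var}F\le\mathbb E[\nabla F^\top H^{-1}\nabla F]$ for square integrable $C^1$ functions $F$. It gives $\operatorname{var}\tilde M^2\le4\mathbb E[M^\top HM]$, and hence
$$\delta^2\le\frac{4\,\mathbb E\|H\|_F^2}{(\mathbb E\tilde H)^2}.$$
For these targets, a mean-square eccentricity condition alone implies the rule.

If all eigenvalues of $H$ lie in one interval $[h,\kappa h]$, then $\delta^2\le4\kappa/d$. For Gaussian proposals and small $\kappa/d$, the globally optimal acceptance rate is then within $C\kappa/d$ of $\alpha_*$. Tuning to $\alpha_*$ loses at most a fraction $C(\kappa/d)^2$ of the ESJD. No modulus of continuity for $H$ is involved.

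### 4.3. Nonsmooth targets

Let $\pi(x)=\prod_if(x_i)$ for a fixed density $f$, so that $\xi$ has i.i.d. components, and suppose that $\mathbb E\xi_1^2<\infty$. Take $k^2=4d\,\mathbb E[\xi_1^2\wedge d]$ in (4). Treating separately the event that some $\xi_i^2$ exceeds $d$ gives
$$\eta=O\big(d^{-1}\mathbb E[\xi_1^4\wedge d^2]\big)=o(1).$$
In particular, $\eta=O(d^{1-s})$ if $f^{1/2}$ belongs to the $L^2$ Sobolev space of order $s\in[1,2]$. For the Laplace density, $\xi_1$ has density proportional to $(1+4x^2)^{-2}$, and $\eta=O(d^{-1/2})$. This supplies rates for targets of the kind studied in [6].

### 4.4. Sharpness

*The order of the error.* Let $\pi$ be Gaussian with precision matrix $H$, normalised so that $\operatorname{tr}H=1$. Then $D=-G$, and $\delta^2=2\|H\|_F^2$ can take any value in $[2/d,2)$.

Suppose that $\delta\to0$ and $d\delta^2\to\infty$. The quadratic form $G/\delta$ has bounded fourth moments, and
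$$\mathbb E|G(X+Z)-G(X)|\le2(\operatorname{tr}H^3)^{1/2}+\operatorname{tr}H^2=o(\delta).$$
So Theorem 2 applies with $\theta_d=\delta^2$. For Gaussian proposals it gives $\alpha_*-\hat\alpha\sim\alpha_*c_*\delta^2\ge c\varepsilon$. Hence the bound on $|\hat\alpha-\alpha_*|$ in Corollary 1 is attained up to a constant, in a regime where $\gamma$ and $1/d$ are negligible.

*The choice of scale.* Fix a large $s$, and let $X$ be spherically symmetric with $N:=d\log\|X\|/s$ standard normal. Then $\log\pi=-sN-N^2/2$ up to a constant. The density vanishes only at the origin, and there to infinite order, so the proof of Proposition 1 applies. As $d\to\infty$,
$$\tilde M^2/d^2\to(1+N/s)^2,\qquad(2\tilde H-\tilde M^2)/d^2\to1+(2-N^2)/s^2$$
in $L^2$. Thus $I/d^2\to1+s^{-2}$ and $\limsup\eta\le8s^{-4}$, whereas $\sigma^2$ has a limit of order $s^{-2}$.

Under the jump $\mu Z/d$, the increment of $d\log\|X\|$ is asymptotically $N(\mu^2/2,\mu^2)$. Outside an event of limiting probability $O(e^{-s^2/4})$, a proposal increases $\pi$ exactly when it decreases the radius. The acceptance rate is twice the probability of increasing $\pi$. Consequently, for the jump $\mu I^{-1/2}Z$ it tends to
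$$2\Phi\big(-\tfrac12\mu(1+s^{-2})^{-1/2}\big)+O(e^{-s^2/4}).$$
This differs from $2\Phi(-\mu/2)$ by an amount of order $s^{-2}$, which is at least a multiple of $\eta^{1/2}$.

## 5. Discussion

A single number, defined for every density, controls the contribution of the target to the error in the 0.234 rule. It is built from averages of the square root of the Metropolis ratio, a quantity whose variance is at most one. For smooth targets it is bounded by a multiple of the relative variance of $2\tilde H-\tilde M^2$. Under the conditions of Theorem 2, that variance also determines the first correction.

The results have three limitations. We have not computed the universal constants. As in [14], efficiency means ESJD at stationarity, so nothing is claimed about mixing times. Finally, a small shell defect is sufficient for the rule but not necessary. For the uniform distribution on a ball, the limits (1) hold [15], but $B$ coincides with the acceptance rate and $\eta$ does not tend to zero.

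## Appendix A. Proofs

### A.1. Preliminary results

Write $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of complex $L^2(\mathbb R^d)$. Let $u=\pi^{1/2}$, and let $A=-\Delta$ be the negative Laplacian. Functions of $A$ are Fourier multipliers. In particular, $P_t=e^{-tA/2}$ is convolution with the law of $t^{1/2}Z$. In Sections A.1–A.4, the constants implied by $O(\cdot)$ are universal.

*Proof of Proposition 1.* With $V=4\|\xi\|^2/k_0^2$, we have $\eta=\mathbb E(2^{-V}-\frac12)^2$, which gives the lower bound. The upper bound follows from (2) and the inequality $|e^{-sx}-e^{-s}|\le2(1\wedge|x-1|)$ for $s,x\ge0$.

In the smooth case, $4Au=(2\tilde H-\tilde M^2)u\in L^2$. So $u$ has two square integrable derivatives, and $I=4\|\nabla u\|_2^2=\mathbb E[2\tilde H-\tilde M^2]$. Also $\mathbb E(4\|\xi\|^2/I-1)^2=\|Du\|_2^2=\delta^2$. ∎

For real $\omega$, put
$$z=\tfrac12+i\omega,\qquad m=|z|^2=\tfrac14+\omega^2 .$$
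Let $\nu(d\omega)$ be the Cauchy distribution with density proportional to $1/m$. Its characteristic function is $e^{-|s|/2}$, so
$$p\wedge q=\int p^zq^{\bar z}\,d\nu,\qquad p,q\ge0.\tag{9}$$
This representation of the minimum is known from the theory of homogeneous kernels; see [17]. Let $\Xi$ have density $\int|\widehat{\pi^z}|^2d\nu$. By (9) and Plancherel's theorem,
$$\bar\alpha(y):=\mathbb E\,\alpha(X,y)=\int\pi(x)\wedge\pi(x+y)\,dx=\mathbb E\cos(\Xi\cdot y).\tag{10}$$

Put $\Psi(t)=2\Phi(-t^{1/2}/2)$. Differentiation and $\Psi(0)=1$ show that
$$\Psi(t)=\int e^{-tm/2}\,d\nu,\qquad t\Psi''(t)=-\Big(\frac12+\frac t8\Big)\Psi'(t).\tag{11}$$

For real $\varphi\in C^4(0,\infty)$, define
$$\|\varphi\|_*=\max_{0\le j\le4}\ \sup_{x>0}\,(1+x)x^j|\varphi^{(j)}(x)| .$$
Since $m\,d\nu$ is a multiple of Lebesgue measure, integration by parts gives, when $\|\varphi\|_*<\infty$,
$$\int m\omega^2\varphi''(m)\,d\nu=-\frac12\int m\varphi'(m)\,d\nu,\qquad\int m\omega^4\varphi'''(m)\,d\nu=\frac34\int m\varphi'(m)\,d\nu.\tag{12}$$

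The main estimate is the following.

**Proposition 2.** *There is a universal $\eta_0>0$ such that, if $\eta\le\eta_0$, then for some $k=k_0\{1+O(\eta^{1/2})\}$ and all $\varphi$,*
$$\Big|\mathbb E\varphi(\|\Xi\|^2/k^2)-\int\varphi(m)\,d\nu\Big|\le C\eta\|\varphi\|_* .$$

To pass from Gaussian to other spherical proposals, we use a standard expansion.

**Lemma 1.** *Let $\Theta$ be uniform on the sphere of radius $d^{1/2}$, where $d\ge10$, and let $\Omega(x)=\mathbb E\cos\{(2x)^{1/2}\Theta_1\}$. Then $R(x):=\Omega(x)-e^{-x}(1-x^2/d)$ satisfies $|R(x)|+|xR'(x)|\le Cd^{-2}$ for all $x>0$.*

*Proof.* The density $p$ of $\Theta_1$ is proportional to $(1-s^2/d)_+^{(d-3)/2}$. Let $\phi$ be the standard normal density. On $|s|\le d^{1/8}$, Taylor expansion gives
$$\frac{p}{\phi}=1-\frac{s^4-6s^2+3}{4d}+O\Big(\frac{1+s^8}{d^2}\Big),\qquad\frac{sp'}{p}=-s^2\Big\{1+\frac{s^2-3}{d}+O\Big(\frac{1+s^4}{d^2}\Big)\Big\}.$$
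Everywhere, $p+|sp'|\le C(1+s^2)e^{-s^2/4}$. Hence $r=p-\phi+\phi^{(4)}/(4d)$ and $(sr)'$ have $L^1$ norms $O(d^{-2})$. Their cosine transforms at $(2x)^{1/2}$ are $R(x)$ and $-2xR'(x)$. ∎

### A.2. A smooth approximation

Assume that $\eta\le\eta_0$, with $\eta_0$ sufficiently small. We construct a smooth density $w^2$ close to $\pi$. **In Sections A.2–A.4, the symbols $M,H,I,G,D,\sigma$ refer to $w^2$**, and $\mathbb E_w$ denotes integration against $w^2$.

**Lemma 2.** *After a dilation of space for which $k_0=1+O(\eta^{1/2})$, there is an $s>0$ such that $w=P_su/\|P_su\|_2$ satisfies $I=1$ and*
$$\|u-w\|_2^2+\mathbb E_w[D^2+D^4]+\|\nabla(Dw)\|_2^2\le C\eta.\tag{13}$$

*Proof.* First dilate so that $k_0=1$. Put $w_s=e^{s/8}P_su>0$, and let dots denote derivatives in $s$, so that $\dot w_s=-\frac18(4A-1)w_s$. For $1\le s\le4$,
$$\|w_s-u\|_2^2+\|\dot w_s\|_2^2+\|\nabla\dot w_s\|_2^2+\|\ddot w_s\|_2^2\le C\eta .$$
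This follows from (4), because each of the four Fourier multipliers is bounded by $C(1\wedge|4\|\xi\|^2-1|)$.

Next we apply the integration by parts behind (8), in the variable $s$. Let $\chi$ be a smooth cutoff supported in $[1,4]$ and equal to one on $[2,3]$. At each point of $\mathbb R^d$,
$$\int\frac{\chi^4\dot w_s^4}{w_s^2}ds=\int\frac{3\chi^4\dot w_s^2\ddot w_s+4\chi^3\dot\chi\,\dot w_s^3}{w_s}ds\le C\Big(\int\frac{\chi^4\dot w_s^4}{w_s^2}ds\Big)^{1/2}\Big(\int_1^4(\ddot w_s^2+\dot w_s^2)\,ds\Big)^{1/2}.$$
Cancel, square and integrate over $\mathbb R^d$. This shows that $\int\dot w_s^4/w_s^2\,dx\le C\eta$ for some $s\in[2,3]$.

For this $s$, the function $2\tilde H-\tilde M^2-1=-8\dot w_s/w_s$ has second and fourth moments $O(\eta)$ under $w^2$. Its mean is $I-1$, so $I=1+O(\eta^{1/2})$, and (13) follows. A further dilation makes $I=1$. ∎

Each derivative of $w$ is the convolution of $u$ with a polynomial times a Gaussian density. By Jensen's inequality, $|\partial^aw/w|^p\le h/w$ for some $h\in L^2$, for every multi-index $a$ and every $p\ge1$. All derivatives of $\log w$ therefore have finite moments of all orders under $w^2$. This justifies the integrations by parts below.

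The next lemma shows that $G^2$ and $\nabla G$ are as small as $D$, although $G$ itself need not be. It rests on a third-order Bochner identity, analogous to Simons' identity for minimal hypersurfaces [16].

**Lemma 3.** *Let $\Gamma=G\wedge1$, so that $|\Gamma|\le1$. Then*
$$\mathbb E_w\big[(G-\Gamma)^2+\Gamma^4+(1+\tilde M^2)\|\nabla\Gamma\|^2\big]\le C\eta.\tag{14}$$
*Moreover, $\sigma^2\le C\eta^{1/2}$ and $\mathbb E_w\|H\|_F^2\le C\eta^{3/4}$.*

*Proof.* We have $\nabla G=-2HM$ and $\tilde H=1+(G+D)/2$, and hence $\operatorname{div}H+HM=\nabla D/2$. Integration by parts gives
$$\mathbb E_w[M\cdot\nabla F]=-\tfrac12\mathbb E_w[(G-D)F],\qquad\mathbb E_w\operatorname{tr}(H\nabla^2F)=-\tfrac12\mathbb E_w[\nabla D\cdot\nabla F].\tag{15}$$
Let $\mathcal L=\Delta+M\cdot\nabla$, so that $\mathbb E_w[F_1\mathcal LF_2]=-\mathbb E_w[\nabla F_1\cdot\nabla F_2]$. Differentiate $\nabla G=-2HM$, and use $\Delta H=\nabla^2\tilde H$. This yields
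$$(M\cdot\nabla)H=H^2-\tfrac12\nabla^2G,\qquad\mathcal LH=H^2+\tfrac12\nabla^2D,\qquad\mathcal LG=2\|H\|_F^2-M\cdot\nabla D,\tag{16}$$
where the third identity is the trace of the first. Pair the first two with $H$ and the third with $G-D$. By (15),
$$\begin{aligned}
-\tfrac14\mathbb E_w[(G-D)\|H\|_F^2]&=\mathbb E_w\operatorname{tr}H^3+\tfrac14\mathbb E_w[\nabla G\cdot\nabla D],\\
-\mathbb E_w\|\nabla H\|_F^2&=\mathbb E_w\operatorname{tr}H^3-\tfrac14\mathbb E_w\|\nabla D\|^2,\\
-\mathbb E_w[\nabla G\cdot\nabla(G-D)]&=2\mathbb E_w[(G-D)\|H\|_F^2]-\mathbb E_w[(G-D)M\cdot\nabla D].
\end{aligned}$$
Eliminating $\mathbb E_w\operatorname{tr}H^3$ and $\mathbb E_w[(G-D)\|H\|_F^2]$, we obtain
$$\mathbb E_w\big[\|\nabla G\|^2+8\|\nabla H\|_F^2\big]=\mathbb E_w\big[2\|\nabla D\|^2+3\nabla G\cdot\nabla D+(G-D)M\cdot\nabla D\big].\tag{17}$$

Define the finite quantities
$$E=\mathbb E_w\|\nabla G\|^2,\qquad Q=\mathbb E_w\frac{G^4}{1+|G|},\qquad K=\mathbb E_w\big[(1+|G|)D^2+|D|G^2+|D|^3\big].$$
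Young's inequality, applied separately on $\{|G|\le1\}$ and $\{G>1\}$, together with (13), gives $K\le\beta Q+C_\beta\eta$ for every $\beta>0$.

Since $\nabla D=\nabla(Dw)/w-DM/2$, we have $\mathbb E_w\|\nabla D\|^2\le C(\eta+K)$. Taking $F=GD-D^2/2$ in (15) gives
$$\mathbb E_w[(G-D)M\cdot\nabla D]=-\tfrac12\mathbb E_w[(G-D)F]-\mathbb E_w[DM\cdot\nabla G]\le CK+(KE)^{1/2}.$$
Thus (17) implies $E\le C(\eta+K)$.

Now take $F=G^3/(1+|G|)$ in (15). We have $|F|\le G^2$, $0\le dF/dG\le3G^2/(1+|G|)$ and $\tilde M^2\le1+|G|$. Hence $Q\le K+6(QE)^{1/2}$, and so $Q\le C(\eta+K)$. Choosing $\beta$ small gives $Q+E\le C\eta$.

This proves (14), because $\nabla\Gamma=0$ where $\tilde M^2>2$. The bound on $\sigma^2$ follows from (14). Finally, integrating the last identity in (16) gives $4\mathbb E_w\|H\|_F^2=\mathbb E_w[D(D-G)]\le C\eta^{3/4}$. ∎

### A.3. Proof of Proposition 2

Assume that $\|\varphi\|_*\le1$. By the definition of $\Xi$,
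$$\mathbb E\varphi(\|\Xi\|^2)=\int\langle u^{2z},\varphi(A)u^{2z}\rangle\,d\nu .$$
We first evaluate this with $w$ in place of $u$, and then bound the difference.

**Step 1: the smooth density.** Fix $\omega$ and put
$$f=w^{2z},\qquad S=A/m,\qquad J=S-1,\qquad\zeta=-i\omega/\bar z,\qquad b=\zeta\Gamma f .$$
Note that $\operatorname{Re}\zeta=|\zeta|^2=\omega^2/m\le1$. From $\nabla f=zMf$ we compute
$$Jf=\bar z^{-1}\big(\tfrac12D-i\omega G\big)f.\tag{18}$$
We claim that, uniformly in $\omega$,
$$\|Jf-b\|_2^2\le C\eta,\qquad\|(1+S)^{-1/2}Jb\|_2^2\le C\eta,\qquad\langle b,Jb\rangle=|\zeta|^4\,\mathbb E_w\Gamma^3+O(\eta),\tag{19}$$
where the last expression is understood as a quadratic form.

The first bound follows from (13), (14) and (18). For the second, use the distributional identity
$$J(\Gamma f)=\Gamma Jf-m^{-1}\nabla\Gamma\cdot\nabla f-m^{-1}\operatorname{div}(f\nabla\Gamma).$$
The first two terms have norm $O(\eta^{1/2})$, by the first bound and (14). The operator $(1+S)^{-1/2}\operatorname{div}$ has norm at most $m^{1/2}$, which deals with the last term. Pairing the same identity with $\Gamma f$ and taking real parts gives
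$$\langle\Gamma f,J(\Gamma f)\rangle=\operatorname{Re}\langle\Gamma^2f,Jf\rangle+m^{-1}\mathbb E_w\|\nabla\Gamma\|^2 .$$
Replacing $Jf$ by $b$ costs $O(\eta)$, since $\|\Gamma^2f\|_2^2\le C\eta$. This proves (19).

We can now compute four spectral moments:
$$\begin{aligned}
\langle f,Jf\rangle&=0,&\langle f,J^2f\rangle&=|\zeta|^2\sigma^2+O(\eta),\\
\Big\langle f,\frac{2J^3}{1+S}f\Big\rangle&=|\zeta|^4\mathbb E_w\Gamma^3+O(\eta),\qquad&\Big\langle f,\frac{J^4}{(1+S)^2}f\Big\rangle&=O(\eta).
\end{aligned}$$
The first two follow from (18). For the other two, note that $J/(1+S)$ is a contraction which maps $b$ to a vector of norm $O(\eta^{1/2})$. Both are quadratic forms in $Jf$, and so $Jf$ may be replaced by $b$ at a cost of $O(\eta)$. Then use (19), together with $2J/(1+S)=J-J^2/(1+S)$.

Regard $S>0$ as a scalar. By Taylor's theorem when $|J|\le1/2$, and termwise bounds otherwise,
$$\varphi(mS)=\varphi(m)+m\varphi'(m)J+\frac{m^2}{2}\varphi''(m)J^2+\frac{m^3}{6}\varphi'''(m)\frac{2J^3}{1+S}+O\Big(\frac{J^4}{(1+S)^2}\Big).$$
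Therefore
$$\langle f,\varphi(A)f\rangle=\varphi(m)+\tfrac12m\omega^2\varphi''(m)\sigma^2+\tfrac16m\omega^4\varphi'''(m)\mathbb E_w\Gamma^3+O(\eta).$$
By (12), both correction terms integrate to multiples of $\int m\varphi'(m)\,d\nu$, so they amount to a change of scale. Put
$$k^2:=1-\tfrac14\sigma^2+\tfrac18\mathbb E_w\Gamma^3=1+O(\eta^{1/2}).$$
Then
$$\int\langle f,\varphi(A)f\rangle\,d\nu=\int\{\varphi(m)+(k^2-1)m\varphi'(m)\}\,d\nu+O(\eta)=\int\varphi(k^2m)\,d\nu+O(\eta).\tag{20}$$

**Step 2: a weak norm of the smoothing error.** Put $e=u-w$ and $e_\omega=u^{2z}-w^{2z}$. The resolvent $\mathcal R=(1+A)^{-1}=\int_0^\infty\exp(-s)P_{2s}\,ds$ is a symmetric Markov kernel. We show that
$$\int\langle e_\omega,\mathcal Re_\omega\rangle\,d\nu\le C\eta.\tag{21}$$
By (9),
$$\int e_\omega(x)\overline{e_\omega(x')}\,d\nu=\int_0^\infty\big(1_{s<u(x)}-1_{s<w(x)}\big)\big(1_{s<u(x')}-1_{s<w(x')}\big)\,2s\,ds .$$
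This has modulus at most $|u(x)^2-w(x)^2|$, and it vanishes unless $|w(x)-w(x')|\le|e(x)|+|e(x')|$. By symmetry we may restrict to $|e(x')|\le|e(x)|$ at the cost of a factor two. So the left side of (21) is at most
$$2\int|u^2-w^2|\,p\,dx,\qquad p(x):=\mathcal R\big(x,\{x':|w(x')-w(x)|\le2|e(x)|\}\big).$$
Where $|e|>w/4$, the integrand is at most $9e^2$.

Fix $x$ with $0<|e(x)|\le w(x)/4$. We bound $p(x)$ by the argument used for local times in Tanaka's formula. Choose a convex $C^2$ function $\psi$ on $[0,\infty)$ with $\psi(0)=\psi'(0)=0$ and $\psi'\le5|e(x)|$, such that $\psi''\ge1$ within distance $2|e(x)|$ of $w(x)$. Since $w$ and its derivatives are bounded, we have pointwise
$$\mathcal R[\psi''(w)\|\nabla w\|^2]=\mathcal R\psi(w)-\psi(w)-\mathcal R[\psi'(w)\Delta w]\le5|e(x)|\,\mathcal R[w+|\Delta w|].$$
Because $Aw=(1+D)w/4$, we also have $w+|\Delta w|\le(1+A)w+|D|w$.

On the set defining $p(x)$, we have $w\ge w(x)/2$. If in addition $G\ge-1/2$, then $\|\nabla w\|^2\ge w(x)^2/32$. Hence, at the point $x$,
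$$p\le\frac{160|e|}{w^2}\big(w+\mathcal R[|D|w]\big)+\frac2w\mathcal R\big[w1_{G<-1/2}\big].$$
Multiplying by $|u^2-w^2|\le3w|e|$ gives
$$|u^2-w^2|\,p\le C\big\{e^2+|e|\,\mathcal R\big[(|D|+1_{G<-1/2})w\big]\big\}.$$
As $\mathcal R$ is a contraction on $L^2$, (21) follows from (13) and (14).

**Step 3: removing the smoothing.** Let $\Lambda=\varphi(A)-\varphi(m)$. Both $u^{2z}$ and $f$ have norm one, so
$$\langle u^{2z},\varphi(A)u^{2z}\rangle-\langle f,\varphi(A)f\rangle=2\operatorname{Re}\langle e_\omega,\Lambda f\rangle+\langle e_\omega,\Lambda e_\omega\rangle.\tag{22}$$
The map $s\mapsto s^{2z}$ is $2|z|$-Lipschitz on $[0,\infty)$, so $\|e_\omega\|_2^2\le Cm\eta$. Since $|\varphi(x)|\le1/(1+x)$, the last term of (22) has modulus at most $\langle e_\omega,\mathcal Re_\omega\rangle+C\eta$.

Write $\Lambda=q(S)J$, where $q(S)=\{\varphi(mS)-\varphi(m)\}/(S-1)$ and $q(1)=m\varphi'(m)$. For scalar $S>0$,
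$$(1+mS)^{1/2}|q(S)|\le C,\qquad(1+mS)^{1/2}|q(S)-q(1)|\le C|J|(1+S)^{-1/2}.$$
When $|J|\le1/2$, these follow from $|q|+|q'|\le C/(1+m)$. Otherwise, use $|J|\ge c(1+S)$ and $1+mS\le(1+m)(1+S)$. Now
$$\Lambda f-q(1)b=q(S)(Jf-b)+\{q(S)-q(1)\}b,$$
so (19) gives $\|(1+A)^{1/2}\{\Lambda f-q(1)b\}\|_2^2\le C\eta$. The inner product of $\Lambda f-q(1)b$ with $e_\omega$ is therefore also at most $\langle e_\omega,\mathcal Re_\omega\rangle+C\eta$ in modulus.

It remains to bound $q(1)\operatorname{Re}\langle e_\omega,b\rangle$. With $r=e/w\ge-1$,
$$e_\omega=f\{(1+r)^{2z}-1\}=f\{2zr+O(mr^2)\}.$$
The remainder bound is Taylor's theorem for $|r|\le1/2$ and is immediate otherwise. The linear term contributes nothing to the real part, because $\bar z\zeta=-i\omega$ is purely imaginary. Hence
$$|q(1)\operatorname{Re}\langle e_\omega,b\rangle|\le Cm|q(1)|\,\|e\|_2^2\le C\eta .$$

By (21), the integral of (22) is $O(\eta)$. Combine this with (20), and apply the result to $\varphi(\cdot/k^2)$. ∎

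### A.4. Proof of Theorem 1

The left sides of (5) and (6) are at most $1$ and $\mu^2$. If $\eta>\eta_0$, the theorem therefore holds with $k=k_0$. Otherwise take $k$ from Proposition 2, and put $V=\|\Xi\|^2/k^2$ and $t=\mu^2$. Write $[h](t)=|h(t)|+|th'(t)|$.

By (10), the acceptance rate for a Gaussian proposal is $a_G(t)=\mathbb Ee^{-tV/2}$. The function $x\mapsto e^{-tx/2}$ and its image under $t\partial_t$ have $\|\cdot\|_*$ norms at most $C(1+1/t)$. So Proposition 2 and (11) give
$$[a_G-\Psi]\le C(1+1/t)\eta,$$
which proves the last assertion of the theorem.

For the rest we may assume that $d\ge10$. Write $Y=(t\rho)^{1/2}\Theta/k$, with $\Theta$ independent of $\rho$, and let $a_0(t)=\mathbb E\,\Omega(tV/2)$. The acceptance rate is $a(t)$ and the Euclidean ESJD is $d\,j(t)/k^2$, where
$$a(t)=\mathbb Ea_0(t\rho),\qquad j(t)=t\,\mathbb E[\rho\,a_0(t\rho)].$$
Lemma 1 gives $[a_0-a_G]\le C/d$ and $[a_0]\le C$.

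For $h\in\{\Psi,t\Psi'\}$ and $n\in\{0,1\}$, the function $\rho\mapsto\rho^nh(t\rho)$ differs from its tangent at $\rho=1$ by at most $C(\rho^{1/2}-1)^2$, uniformly in $t$. Since $\mathbb E\rho=1$ and $\mathbb P(\rho<1/2)\le C\gamma$, we obtain
$$[a-\Psi]+[j/t-\Psi]\le C(1+1/t)\varepsilon.\tag{23}$$
This proves (5), and also (6) in the Euclidean case.

For general $T$, let $n=\Xi/\|\Xi\|$ and $\beta=n^\top Tn/\tilde T\in[0,1]$. By spherical symmetry,
$$\mathbb E\Big[\frac{\Theta^\top T\Theta}{\tilde T}\ \Big|\ \Xi,\ n\cdot\Theta\Big]=1+\frac{d\beta-1}{d-1}\big\{(n\cdot\Theta)^2-1\big\}.$$
By (10), the normalised ESJD in (6) thus differs from $j(t)$ by at most $Ct(\mathbb E\beta+1/d)$. Clearly $\beta\le\tau_{\max}/\tilde T$.

It remains to show that $\mathbb E\beta\le C\eta^{3/8}$. By (9), $\int\|e_\omega\|_2^2d\nu=\int|u^2-w^2|\le C\eta^{1/2}$. It is therefore enough to bound the mean of $\beta$ under $|\hat f|^2$, uniformly in $\omega$. The region $S<1/2$ has mass $O(\eta)$, by the fourth spectral moment in Step 1. The remaining region contributes at most
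$$\frac{2\,\mathbb E_w[M^\top TM]}{\tilde T}=\frac{2\,\mathbb E_w\operatorname{tr}(TH)}{\tilde T}\le2\big(\mathbb E_w\|H\|_F^2\big)^{1/2}\le C\eta^{3/8}.\qquad∎$$

### A.5. Proofs of the corollaries

*Proof of Corollary 1.* By (11), $(t\Psi)''=(\frac32-\frac t8)\Psi'$. Thus $(t\Psi)'$ decreases from $1$ on $(0,12)$ and then increases to $0$. It has one zero, $t_*=\mu_*^2$, which is simple, and $t_*\Psi(t_*)>1.3$.

By (23), $|j-t\Psi|\le C(\varepsilon+c_0)$ for $t\le c_0/\varepsilon$. For small $c_0$ and $\varepsilon_0$, every maximiser $\hat t$ therefore lies in the fixed compact interval $\{t\Psi\ge1\}$, and $j'(\hat t)=0$. On that interval, $|j'-(t\Psi)'|\le C\varepsilon$. Hence $|\hat t-t_*|\le C\varepsilon$ and $|\hat\alpha-\alpha_*|\le C\varepsilon$.

Since $a_G$ is decreasing, for $t\le1$ we have $a(t)\ge\mathbb P(\rho\le2)a_G(2)-C/d>\alpha_*$. So $a(t)=\alpha_*$ forces $t>1$, and then $|t-t_*|\le C\varepsilon$ by (23). Between $t$ and $\hat t$ we have $|j'|\le C\varepsilon$, whence $j(\hat t)-j(t)\le C\varepsilon^2$.

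Now let $\pi$ be log-concave, and use the coordinates of Lemma 2. Marginals of log-concave functions are log-concave [11], so $\bar\alpha$ is log-concave. It is also even, with $\bar\alpha(0)=1$. Thus $K=\{\bar\alpha\ge1/2\}$ is symmetric and convex, and $\bar\alpha\le2^{-s}$ outside $sK$ for $s\ge1$. With $M$ and $H$ again referring to $w^2$, Lemma 3 and $\mathbb E_w[MM^\top]=\mathbb E_wH$ give
$$1-\bar\alpha(y)\le\int|u^2-w^2|+\tfrac12\mathbb E_w|M\cdot y|\le C\eta^{3/16}(1+\|y\|).$$
So the inradius of $K$ exceeds any given constant once $\varepsilon_0$ is small enough.

Latała and Oleszkiewicz [8, Theorem 2] prove the following. If a symmetric convex set $K'$ has inradius $r$ and $\mathbb P(Z\in K')\le1/2$, then $\mathbb P(Z\in K'/s)\le(2/s)^{r^2/4}$ for $s\ge1$.

Apply this to $K'=kK/t_0^{1/2}$, where $\Psi(t_0)=1/8$. For small $\varepsilon_0$ we have $\mathbb P(Z\in K')\le2a_G(t_0)\le1/2$ and $r^2\ge32$. So $a_G(s^4t_0)\le2^{-s}+(2/s)^8$ for $s\ge2$, and hence $a_G(t)\le Ct^{-2}$.

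As $\bar\alpha$ decreases along rays and $\mathbb P(\|Z\|^2\le d)\ge1/2$, we have $a_0\le2a_G$. Splitting according to whether $\rho<1/2$ now gives $j(t)\le C(\gamma+1/t)$. This is less than one for $t\ge c_0/\varepsilon$ if $\varepsilon_0$ is small. ∎

*Proof of Corollary 2.* The first assertion follows from Theorem 1. Assume (S1)–(S3), and put
$$\lambda=\frac{\mu M_d}{H_d},\qquad r=\frac{M_d^2}{H_d},\qquad N=\frac{Z\cdot M(X)}{M_d},\qquad Q=\frac{Z^\top H(X)Z}{H_d}.$$
Then $N$ is asymptotically standard normal. Taylor's theorem and (S2) give
$$W:=\log\frac{\pi(X+\lambda Z)}{\pi(X)}=r\big\{\mu N-\tfrac12\mu^2Q+o_P(1)\big\},\qquad N':=\frac{Z\cdot M(X+\lambda Z)}{M_d}=N-\mu Q+o_P(1).$$

We first show that $Q\to1$ in probability, which needs an argument because $H$ may be indefinite. Bounding $\pi(x)$ by $\pi(x+\lambda z)$ on $\{W\ge0\}$ gives $\mathbb P(N'>s,\,W\ge0)\le\mathbb P(N>s)$. Fix $\beta>0$. On $\{Q\le-\beta,\ |N|\le\mu\beta/4\}$, outside an event of vanishing probability, $W\ge0$ and $N'>\mu\beta/4$. So
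$$\limsup\mathbb P(Q\le-\beta)\le3\Phi(-\mu\beta/4).$$
Since $Q$ does not depend on $\mu$, this upper limit is zero.

Given $X$, the variable $Q$ is a weighted sum of independent $\chi_1^2$ variables. Its mean tends to one and its largest weight tends to zero, in probability. If its conditional variance stayed away from zero on events of nonvanishing probability, Lyapunov's central limit theorem would contradict $\mathbb P(Q\le-1)\to0$. Hence $Q\to1$.

Since $\mathbb P(W>s)\le e^{-s}$, the sequence $r$ is bounded. Reversibility gives $\mathbb E[e^W;W<0]=\mathbb P(W>0)$. Any limit point $r_0$ therefore satisfies $\mathbb E[e^{r_0W_0};W_0<0]=\mathbb P(W_0>0)$, where $W_0\sim N(-\mu^2/2,\mu^2)$. The left side is strictly decreasing in $r_0$, and equality holds at $r_0=1$.

Thus $W$ converges in law to $W_0$. As $\mathbb Ee^W\le1$, we get $B(\mu M_d/H_d)\to e^{-\mu^2/8}$, locally uniformly by monotonicity. It follows that $\eta\to0$ and $k_0M_d/H_d\to1$. ∎

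### A.6. Proof of Theorem 2

Here derivatives refer to $\pi$ itself. Dilate so that $I=1$, write $\theta=\theta_d$, and define $a_G,a_0,a,j$ as in Section A.4, but with $k$ replaced by $1$. Proposition 1 and Conditions 1 and 2 give $\varepsilon=O(\theta)$. Since $4\|\xi\|^2\to1$ in probability, $k\to1$. By Corollary 1, the optimum is a stationary point $\hat t$ of $j$, and $\hat t\to t_*$.

Put $f=\pi^z$. Identity (18) still holds, so $\langle f,Jf\rangle=0$ and
$$\langle f,J^2f\rangle=(\delta^2/4+\omega^2\sigma^2)/m=O(\theta),$$
uniformly in $\omega$. We claim that, for fixed $\omega$ and $s>0$,
$$\langle f,J^21_{|J|>s}f\rangle=o(\theta).\tag{24}$$

Let $F$ be $G/\theta^{1/2}$ or $D/\theta^{1/2}$, truncated at $\pm K$. Then
$$|P_1(Ff)-FP_1f|(x)\le n(x):=\mathbb E\big[|F(x+Z)-F(x)|\,u(x+Z)\big]\le2KP_1u(x).$$
Let $W=\log\{\pi(X+Z)/\pi(X)\}$. We have $e^W=\alpha(X,Z)(1\vee e^W)$ and $\mathbb E[1\vee e^W]\le2$. So the Cauchy–Schwarz inequality and Condition 1 give
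$$\langle n,u\rangle=\mathbb E\big[|F(X+Z)-F(X)|e^{W/2}\big]\le\big(2\,\mathbb E\{F(X')-F(X)\}^2\big)^{1/2}\to0 .$$
Since $\|Jf\|_2\to0$, we have $\|(P_1-e^{-m/2})f\|_2\to0$. The case $\omega=0$ gives $\|n\|_2^2\le2K\langle n,P_1u\rangle\to0$. Hence $\|(P_1-e^{-m/2})(Ff)\|_2\to0$.

Uniform integrability allows the truncation to be removed. By (18), $\|(P_1-e^{-m/2})Jf\|_2^2=o(\theta)$, which implies (24).

In what follows, remainders are $o(\theta)$ together with their first derivatives, locally uniformly in $t>0$. Let $\varphi(x)$ be $e^{-tx/2}$ or its image under $t\partial_t$. The remainder in the second-order Taylor expansion of $\varphi(mS)$ about $S=1$ is at most $CJ^2$ everywhere, and at most $C|J|^3$ for $|J|\le1/2$. By (24), dominated convergence in $\omega$, and (12),
$$a_G=\Psi-t\Psi'\Big(\frac{\sigma^2}{4}+\frac{t\delta^2}{16}\Big)+o(\theta).$$
The Laplace transforms $a_G$ converge to $\Psi$ with all derivatives, so Lemma 1 gives $a_0=a_G-t^2\Psi''/d+o(\theta)$.

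Condition 2 implies that $\mathbb E[1+\rho^2;|\rho-1|>s]=o(\theta)$ for each $s>0$. We may therefore average over $\rho$ by Taylor expansion, obtaining
$$a=a_0+\tfrac12vt^2\Psi''+o(\theta),\qquad j/t=a+vt\Psi'+o(\theta).$$
By (11), $a=\Psi-t\Psi'(p+qt)+o(\theta)$, where
$$p=\frac{\sigma^2+v-2/d}{4},\qquad q=\frac{\delta^2+v-2/d}{16}.$$

Change variable to $s=t(1+v-p-qt)$. Then
$$j=(1-v+p+qs)\,s\Psi(s)+o(\theta),\qquad a=\Psi(s)-vs\Psi'(s)+o(\theta).$$
At the optimum $\hat s$, the derivative of $j$ vanishes. This gives first $\hat s-t_*=O(\theta)$, and then
$$\Big(\frac32-\frac{t_*}{8}\Big)\Psi'(t_*)(\hat s-t_*)+qt_*\alpha_*=o(\theta).$$
Since $t_*\Psi'(t_*)=-\alpha_*$, we conclude that
$$\hat\alpha=\alpha_*\Big(1+v-\frac{8qt_*}{12-t_*}\Big)+o(\theta),$$
which is (7). For Gaussian proposals, $v=2/d$ and $d^2\mathbb E(\rho-1)^4$ is bounded, so Condition 2 holds. ∎
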